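# An *SLSPP*-algorithm with a nearly optimal number of iterations for homothetic economies with bounded elasticities and linear production technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium in an economy with linear production technologies is often computed by solving a sequence of linear stationary point problems (*SLSPP*). We determine, up to logarithmic factors, how long such a sequence must be in the worst case. We assume that market demand is that of a homothetic consumer whose elasticities of substitution lie in a fixed interval $[\sigma,\tau]$ with $0<\sigma<1<\tau$. With $n$ commodities the answer is $n^\theta$, where

$$\frac1\theta=\frac1{1-\sigma}+\frac{\tau}{\tau-1}.$$

We give an *SLSPP*-algorithm that finds an $\varepsilon$-equilibrium in $O(n^\theta\log(n/\varepsilon))$ iterations, with one evaluation of demand in each. The bound does not depend on the number of activities or on their coefficients. Conversely, every algorithm that learns demand from its values and derivatives needs $\Omega(n^\theta/\log n)$ rounds, even with randomization and polynomially many evaluations per round. The same exponent holds for a fixed number of such consumers with arbitrary endowments, provided that individual demands can be evaluated and a fixed accuracy is required in a weaker sense.

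## 1 Introduction

This paper studies how many linearizations are needed to compute an equilibrium in an economy with linear production technologies. Mathiesen [13] proposed to linearize demand at the current prices, solve the resulting complementarity problem, and repeat. Eaves [8] reformulated the method so that every subproblem can be solved. Kremers and Talman [12] replaced the subproblems by smaller linear stationary point problems on the polytope of prices at which no activity is profitable. They left global convergence open.

For arbitrary excess demand functions no price adjustment mechanism is efficient, see Papadimitriou and Yannakakis [17]. We therefore restrict demand and leave the technology general. Applied models commonly use nested *CES* preferences, with some elasticities of substitution below one and others above one. We allow all smooth homothetic preferences whose elasticities lie in a given interval $[\sigma,\tau]$.

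If such consumers have fixed income shares, an equilibrium solves a convex program, see Eisenberg [9]. With $n$ commodities, and ignoring logarithms, cutting plane methods need about $n$ evaluations of demand [18]. Interior point methods need about $\sqrt n$ Jacobians, under additional conditions on higher derivatives [16, 19]. For markets without production, convergence rates of tâtonnement were proved by Cheung, Cole and Devanur [3] for *CES* preferences, by Avigdor-Elgrabli, Rabani and Yadgar [2] for nested *CES*-Leontief preferences, and by Goktas, Zhao and Greenwald [11] for homothetic preferences with bounded Hicksian elasticities. These results do not determine how the necessary number of iterations grows with $n$.

We show that for fixed $0<\sigma<1<\tau$ it grows as $n^\theta$, up to logarithmic factors, where

$$\gamma=1-\sigma,\qquad \delta=1-\frac1\tau,\qquad \theta=\frac{\gamma\delta}{\gamma+\delta}. \tag{1.1}$$

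The exponent is always below $1/2$. For elasticities between $1/2$ and $2$ it equals $1/4$. The upper bound is attained by a globally convergent *SLSPP*-algorithm that uses no derivatives of demand. The lower bound holds for every algorithm that uses values and derivatives of demand, however it processes them. If the elasticities lie in a fixed interval on one side of one, a polylogarithmic number of iterations suffices. Polynomial growth is thus caused by the joint presence of substitutes and complements.

Several ingredients have precedents. The contracted polytopes that we use occur along the pivoting path of [12] and in the contracting-point methods of Doikov and Nesterov [7]. Capping multiplicative steps is familiar from positive linear programming [1]. Balancing ordinary steps against a limited number of exceptional ones is the idea behind width reduction [4]. The lower bound follows the scheme of Nemirovski [15], in which hidden data can only be discovered in order; see also Diakonikolas and Guzmán [6].

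Section 2 describes the economy. Section 3 presents the algorithm and Section 4 proves its convergence. Section 5 contains the lower bound. Section 6 treats arbitrary endowments, and Section 7 compares the results with [12].

## 2 The economy with linear production technologies

There are $n\ge2$ commodities and $l\ge0$ activities. The total endowment is $\omega\ge0$. The columns of the $n\times l$ matrix $A$ are the activities, so that activity levels $y\ge0$ give net output $Ay$. We write $p>0$ if all components of $p$ are positive, and $\mathbf 1$ for the vector of ones. Powers and exponentials of vectors are taken componentwise.

**Assumption 2.1** *There is a $q>0$ with $q^\top A\le0$, and there is a $y\ge0$ with $\omega+Ay>0$.*

The first part follows from the impossibility of production without input, as assumed in [12]. The second says that every commodity can be made available. We normalize total income to one and put

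$$S_A=\{q\ge0\mid q^\top A\le0,\ q^\top\omega=1\}.$$

By Assumption 2.1 this set is a polytope containing a positive vector.

A *price index* is a positive, nondecreasing, twice continuously differentiable function $c$ of $p>0$ that is homogeneous of degree one. A concave price index is the unit expenditure function of a homothetic consumer. With income one, this consumer demands $x(p)=\nabla\log c(p)$. The budget shares $w_i(p)=p_ix_i(p)$ add up to one. For $v\in\Re^n$ let

$$V_w(v)=\sum_iw_iv_i^2-\Big(\sum_iw_iv_i\Big)^2 .$$

**Definition 2.1** *Let $0<\sigma\le\tau$. A price index $c$ belongs to $\mathcal C(\sigma,\tau)$ if for all $p>0$ and all $v$*

$$\sigma V_{w(p)}(v)\le-\frac1{c(p)}\sum_{i,j}\frac{\partial^2c(p)}{\partial p_i\partial p_j}\,p_iv_i\,p_jv_j\le\tau V_{w(p)}(v). \tag{2.1}$$

The ratio of the middle term to $V_w(v)$ is the elasticity of substitution for the relative price change $v$. It is constant for a *CES* index. Every index in $\mathcal C(\sigma,\tau)$ is concave. In terms of $F(s)=\log c(e^s)$, condition (2.1) reads

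$$(1-\tau)V_w(v)\le v^\top\nabla^2F(s)\,v\le(1-\sigma)V_w(v). \tag{2.2}$$

From now on $0<\sigma<1<\tau$. The first part of the next property is of a kind also used by Chu and Li [5].

**Property 2.1**

*i) A price index $c$ belongs to $\mathcal C(\sigma,\tau)$ if and only if $c_{[a]}(u)=c(u^{1/a})^a$ is concave for both $a=1-\sigma$ and $a=1-\tau$.*

*ii) In that case, for both values of $a$ and all $p,p'>0$,*

$$\big(c(p')/c(p)\big)^a\le\sum_iw_i(p)\,(p'_i/p_i)^a .$$

*iii) Substituting indices from $\mathcal C(\sigma,\tau)$ for the arguments of an index from $\mathcal C(\sigma,\tau)$ gives an index from $\mathcal C(\sigma,\tau)$.*

Proof:
The second derivative of $c_{[a]}$ at $u$ in the direction $(u_iv_i)_i$ equals
$$c_{[a]}(u)\big(a^{-1}v^\top\nabla^2F\,v-V_w(v)\big).$$
Together with (2.2) this gives i). A concave function that is homogeneous of degree one satisfies $c_{[a]}(u')\le\nabla c_{[a]}(u)^\top u'$, which is ii). Finally, the transform of a composition is the composition of the transforms. These are concave and nondecreasing, which gives iii). □

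In particular, $\mathcal C(\sigma,\tau)$ contains every nested *CES* index with elasticities in $[\sigma,\tau]$, whatever the depth of nesting.

**Assumption 2.2** *Market demand is $d(p)=(p^\top\omega)\,x(p)$, where $x=\nabla\log c$ and $c\in\mathcal C(\sigma,\tau)$.*

This covers any number of consumers with indices $c_h\in\mathcal C(\sigma,\tau)$ and fixed income shares $b_h$, since one can take $c=\prod_hc_h^{b_h}$.

**Definition 2.2** *An $\varepsilon$-equilibrium is a positive price vector $q\in S_A$ together with activity levels $y\ge0$ such that $d(q)\le(1+\varepsilon)\omega+Ay$.*

For $\varepsilon=0$ this is the equilibrium of [12]. In general no activity makes a profit, and premultiplying by $q$ shows that total losses are at most $\varepsilon$.

**Property 2.2** *A positive $q\in S_A$ is an $\varepsilon$-equilibrium price vector if and only if $p^\top x(q)\le1+\varepsilon$ for all $p\in S_A$. In that case $c(p)\le(1+\varepsilon)c(q)$ for all positive $p\in S_A$.*

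Proof:
We have $d(q)=x(q)$. By linear programming duality, the maximum of $p^\top x(q)$ over $S_A$ is the least $t$ for which $x(q)\le t\omega+Ay$ has a solution $y\ge0$. The second statement follows from $c(p)\le\nabla c(q)^\top p=c(q)\,p^\top x(q)$. □

## 3 The sequence of linear stationary point problems

A point $\bar p$ of a set $C$ is a *stationary point* of a function $z$ on $C$ if $p^\top z(\bar p)\le\bar p^\top z(\bar p)$ for all $p\in C$. By Property 2.2, equilibrium prices are the positive stationary points of $x$ on $S_A$. Our algorithm works in the larger polytope

$$P=\{p\ge0\mid p\le q\text{ for some }q\in S_A\}.$$

During the computation, consumer prices may therefore stay below producer prices.

Fix $0<\varepsilon\le1$ and put

$$\nu=\frac\varepsilon4,\qquad\eta=\frac1{4\tau},\qquad\alpha=\frac{\sigma\eta}4,\qquad M=\frac{128\,n}\alpha,\qquad\lambda^*=\frac{\alpha\sigma\gamma\delta^2}{128\,M^\theta}.$$

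We give a fraction $\nu$ of income to an artificial Cobb-Douglas consumer by defining

$$f(p)=(1-\nu)\log c(p)+\frac\nu n\sum_i\log p_i,\qquad \xi(p)=\nabla f(p).$$

The index $e^f$ belongs to $\mathcal C(\sigma,\tau)$, and $\xi(p)$ is obtained from one evaluation of $d$. In this section and the next, $w$ denotes the shares of $e^f$. Thus $w_i(p)=p_i\xi_i(p)\ge\nu/n$.

Let $p\in P$ be positive, $0<\lambda\le\alpha$ and $\mu\ge0$. An *iteration with parameters $(\lambda,\mu)$* replaces $p$ by the stationary point $p'$ of the affine function

$$z_i(p')=\Big(\xi_i(p)+\frac\mu{np_i}\Big)\Big(1-\frac{p'_i-p_i}{\eta\,p_i}\Big),\qquad i=1,\dots,n, \tag{3.1}$$

on the polytope $(1-\lambda)\{p\}+\lambda P$. Write

$$r_i=\frac{p'_i}{p_i}-1,\qquad\psi(r)=r-\frac{r^2}{2\eta}.$$

Then $z$ is the gradient with respect to $p'$ of the strictly concave function $\sum_i(w_i(p)+\mu/n)\psi(r_i)$. So this linear stationary point problem is a convex quadratic program with a unique solution.

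**Lemma 3.1** *The point $p'$ is positive and lies in $P$. With $w=w(p)$,*

*i) $-\lambda\le r_i\le\eta$, and hence $\psi'(r_i)\ge0$, for all $i$;*

*ii) $\sum_i(w_i+\mu/n)\,\psi(r_i)\ge0$;*

*iii) $\sum_i(w_i+\mu/n)\,\psi'(r_i)\big(\lambda(\hat p_i/p_i-1)-r_i\big)\le0$ for all $\hat p\in P$.*

Proof:
Convexity of $P$ gives $p'\in P$, and clearly $p'\ge(1-\lambda)p$. If $r_i>\eta$, then lowering $p'_i$ to $(1+\eta)p_i$ would preserve feasibility and raise the objective. Part ii) holds because $p$ itself is feasible. Part iii) is the definition of a stationary point. □

A *centering run with parameter $\Delta$* consists of $\lceil5/\eta\rceil$ iterations with parameters $(\alpha,\Delta/3)$. A *main run* consists of $\lceil3/\lambda^*\rceil$ iterations with parameters $(\lambda^*,0)$. In a main run a price can rise by a constant factor in one iteration, but it can fall only slowly. The algorithm is as follows.

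*Step 0.* Choose a positive $p=p^0\in P$ and set $R=R_0=\max_{q\in S_A}\sum_iq_i/p^0_i$.

*Step 1.* While $R>25M$, make a centering run with parameter $\log R$ and divide $R$ by $25$.

*Step 2.* Set $\Delta=\log(25M)$. While $\Delta>\eta\nu^3/(2n)$, make a centering run with parameter $\Delta$, then make a main run, and then halve $\Delta$.

*Step 3.* Return a $q\in S_A$ with $q\ge p$. Obtain $y$ from the linear program in the proof of Property 2.2.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, the algorithm returns an $\varepsilon$-equilibrium from every positive $p^0\in P$. The number of iterations is*

$$O\Big(\tau\log R_0+\frac{\tau}{\sigma^2\gamma\delta^2}\Big(\frac{\tau n}\sigma\Big)^{\theta}\log\frac{\tau n}{\sigma\varepsilon}\Big),$$

*where the implied constant is absolute.*

The proof is given in Section 4. The dependence on the starting point can be removed without evaluating demand. For each commodity, take a point of $S_A$ that maximizes its price, and let $p^0$ be the average of these $n$ points. Then $R_0\le n^2$.

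**Corollary 3.1** *Fix $\sigma$ and $\tau$ and use this starting point. Under Assumptions 2.1 and 2.2, $O(n^\theta\log(n/\varepsilon))$ iterations suffice. If $c$ is known to belong to $\mathcal C(\sigma,1)$, or to $\mathcal C(1,\tau)$, then $O(\log^2n\,\log(n/\varepsilon))$ iterations suffice.*

Proof:
The first statement is immediate. For the second, enlarge the interval of elasticities so that $\delta=1/\log(8n)$ or $\gamma=1/\log(8n)$, respectively, and use $\theta\le\min\{\gamma,\delta\}$. □

## 4 Convergence of the algorithm

The function $f$ tends to $-\infty$ on $P$ when a price tends to zero. It therefore has a positive maximizer $p^*$ in $P$. Put $\xi^*=\xi(p^*)$ and $w^*=w(p^*)$. Optimality gives

$$p^\top\xi^*\le p^{*\top}\xi^*=1\qquad\text{for all }p\in P. \tag{4.1}$$

For positive $p\in P$ we follow the quantities

$$g(p)=f(p^*)-f(p),\qquad\rho_i=\frac{p^*_i}{p_i},\qquad\Sigma(p)=\sum_i\rho_i .$$

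Since $p^*\le\Sigma(p)\,p$, monotonicity and homogeneity give $g(p)\le\log\Sigma(p)$.

Let $\phi(t)=(t^\gamma-1)/\gamma$. Property 2.1 ii) and $\log t\le t-1$ show that, for all $p,p'>0$ and $t_i=p'_i/p_i$,

$$\sum_iw_i(p)\frac{1-t_i^{1-\tau}}{\tau-1}\ \le\ f(p')-f(p)\ \le\ \sum_iw_i(p)\phi(t_i). \tag{4.2}$$

The function $(1-t^{1-\tau})/(\tau-1)$ has value $0$ and slope $1$ at $t=1$. Its second derivative is at least $-2\tau\ge-1/\eta$ for $t\ge1-\eta$, because $(1-\eta)^{\tau+1}\ge1/2$. With $r_i=t_i-1$ we obtain

$$f(p')-f(p)\ge\sum_iw_i(p)\psi(r_i)\qquad\text{if all }r_i\ge-\eta. \tag{4.3}$$

Next let $\chi(t)=(t-1)^2/\max\{1,t\}$ for $t>0$. Then $t\chi(1/t)=\chi(t)$, and

$$(t-1)^2\le2\chi(t)\ \text{ for }t\le2,\qquad t-1\le2\chi(t)\ \text{ for }t\ge2. \tag{4.4}$$

The derivative of $t-1-\phi(t)$ is $1-t^{-\sigma}$. It is at least $\sigma(t-1)/t$ for $t\ge1$ and at most $-\sigma(1-t)$ for $t\le1$. Integration gives

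$$\phi(t)\le t-1-\tfrac\sigma2\chi(t). \tag{4.5}$$

The first lemma describes the points at which $g$ is small.

**Lemma 4.1** *Let $p\in P$ be positive and put $g=g(p)$, $w=w(p)$ and $\pi_i=p_i\xi^*_i$. Then*

*i) $\sum_i\pi_i\chi(\rho_i)\le2g/\sigma$, and $\sum_{i:\,\rho_i\ge2}w^*_i\le8g/\sigma$;*

*ii) $\sum_iw_i\psi(r_i)\le g+\sum_i\pi_ir_i$ for every vector $r$ with all $r_i\ge-\eta$;*

*iii) $\sum_iw_i\psi(t_i)\ge-4g$ for $t_i=\min\{\alpha(\rho_i-1),\eta\}$.*

Proof:
i) By (4.2) at $p^*$ and by (4.5),

$$-g\le(p^\top\xi^*-1)-\frac\sigma2\sum_iw^*_i\chi(1/\rho_i).$$

The first term on the right is nonpositive by (4.1). Moreover $w^*_i\chi(1/\rho_i)=\pi_i\chi(\rho_i)$, and $\chi(1/\rho_i)\ge1/4$ when $\rho_i\ge2$. Both bounds follow.

ii) Let $p'_i=(1+r_i)p_i$. Concavity of $f$ and (4.1) give
$$f(p')-f(p^*)\le p'^\top\xi^*-1\le\sum_i\pi_ir_i.$$
Now apply (4.3).

iii) Note that $|t_i|\le\eta$, and put $W=\sum_iw_it_i^2/(2\eta)$. Apply ii) first with $r_i=-t_i$. Then apply it with $r_i=t_i^2/\eta$, for which $\psi(r_i)\ge r_i/2$. This gives

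$$\sum_iw_it_i\ge\sum_i\pi_it_i-g-W,\qquad W\le g+\frac1\eta\sum_i\pi_it_i^2 .$$

Hence

$$\sum_iw_i\psi(t_i)=\sum_iw_it_i-W\ge\sum_i\pi_i\Big(t_i-\frac{2t_i^2}\eta\Big)-3g .$$

We claim that $t_i-2t_i^2/\eta\ge\alpha(\rho_i-1)-4\alpha\chi(\rho_i)$. If $t_i=\alpha(\rho_i-1)$, this holds because
$$t_i^2/\eta\le\alpha\min\{|\rho_i-1|,(\rho_i-1)^2\}\le2\alpha\chi(\rho_i).$$
Otherwise $\rho_i>2$ and the left side equals $-\eta\ge-\alpha(\rho_i-1)$, so the claim follows from (4.4).

Finally, $\sum_i\pi_i(\rho_i-1)=1-p^\top\xi^*\ge0$. With i) we get $\sum_iw_i\psi(t_i)\ge-8\alpha g/\sigma-3g\ge-4g$. □

A centering run raises prices that are far too low, at a small cost in $g$.

**Lemma 4.2** *A centering run with parameter $\Delta$ that starts at a point $p$ with $g(p)\le\Delta$ ends at a point with $g\le2\Delta$ and $\Sigma\le\max\{M,\Sigma(p)/25\}$.*

Proof:
Since $\psi\le\eta/2$, Lemma 3.1 ii) and (4.3) show that one iteration raises $g$ by at most $\mu\eta/2$. There are at most $6/\eta$ iterations and $\mu=\Delta/3$. So $g\le2\Delta=6\mu$ throughout the run.

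Consider one iteration, from $p$ to $p'$, and take $t_i$ as in Lemma 4.1 iii). Since $\psi$ is concave and $\psi'(r_i)\ge0$,

$$\sum_iw_i\psi'(r_i)\big(\alpha(\rho_i-1)-r_i\big)\ge\sum_iw_i\psi(t_i)-\sum_iw_i\psi(r_i)\ge-5g(p)\ge-30\mu .$$

Here we used $\sum_iw_i\psi(r_i)\le f(p')-f(p)\le g(p)$. Lemma 3.1 iii) with $\hat p=p^*$ now gives
$$\sum_i\psi'(r_i)(\alpha\rho_i-\alpha-r_i)\le30n.$$
Because $\psi'(r_i)(\alpha+r_i)\le(1-r_i/\eta)(\eta+r_i)\le1$, it follows that

$$\sum_i\psi'(r_i)\rho_i\le31n/\alpha\le M/4 .$$

Furthermore,

$$\frac1{1+r_i}=\frac1{1+\eta}\Big(1+\frac{\eta\psi'(r_i)}{1+r_i}\Big)\le\frac{1+2\eta\psi'(r_i)}{1+\eta}.$$

Multiplying by $\rho_i$ and summing gives $\Sigma(p')-M/2\le(\Sigma(p)-M/2)/(1+\eta)$. Since $(1+\eta)^{5/\eta}\ge(5/4)^{20}>50$, the final value of $\Sigma$ is at most $M/2$ plus one fiftieth of its initial value. This proves the lemma. □

An iteration of a main run reduces $g$, unless it is obstructed by commodities whose prices are much too low. The next lemma shows that only commodities whose prices rise in that same iteration can obstruct it. Put

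$$K=50\,M^{\delta/(\gamma+\delta)}.$$

**Lemma 4.3** *Consider an iteration from $p$ to $p'$ with parameters $(\lambda,\mu)=(\lambda^*,0)$, and let $B=\{i\mid r_i>\alpha,\ \rho_i>K\}$. Then $g(p')\le g(p)$ and*

$$g(p')\le(1-\lambda)g(p)+\frac\lambda{\tau-1}\sum_{i\in B}w^*_i\Big(\frac{\rho_i}K\Big)^{\tau-1}.$$

Proof:
The first inequality follows from Lemma 3.1 ii) and (4.3). For the second, put $t_i=\lambda(\rho_i-1)$ and

$$\ell_i=\psi(r_i)+\psi'(r_i)(t_i-r_i)=t_i-\frac{r_it_i-r_i^2/2}\eta .$$

By (4.3) and Lemma 3.1 iii), $f(p')-f(p)\ge\sum_iw_i\ell_i$. The difference $t_i-\ell_i$ is at most $t_i^2/(2\eta)$ and also at most $r_it_i/\eta$. We distinguish three cases.

*Case 1:* $\rho_i\le2$. By (4.4), $t_i-\ell_i\le\lambda^2\chi(\rho_i)/\eta\le\lambda\sigma\chi(\rho_i)/2$. Hence $\ell_i\ge\lambda\phi(\rho_i)$ by (4.5).

*Case 2:* $\rho_i>2$ and $\min\{r_i,t_i\}\le\alpha$. Then
$$t_i-\ell_i\le\alpha t_i/\eta=\lambda\sigma(\rho_i-1)/4\le\lambda\sigma\chi(\rho_i)/2.$$
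Again $\ell_i\ge\lambda\phi(\rho_i)$.

*Case 3:* $r_i>\alpha$ and $t_i>\alpha$. Then
$$\ell_i\ge\psi(r_i)+\psi'(r_i)(\alpha-r_i)\ge\psi(\alpha)\ge\alpha/2.$$
Since $\lambda\phi(K)\le50\lambda M^\theta/\gamma\le\alpha/2$, we get $\ell_i\ge\lambda\phi(K)$.

Define $\tilde p_i=Kp_i$ for $i\in B$ and $\tilde p_i=p^*_i$ otherwise. Always $\tilde p_i/p_i\le\rho_i$, and in Case 3 also $\tilde p_i/p_i\le K$. Thus $\ell_i\ge\lambda\phi(\tilde p_i/p_i)$ for all $i$, and the right inequality in (4.2) gives

$$f(p')-f(p)\ge\lambda\big(f(\tilde p)-f(p)\big).$$

The left inequality in (4.2), applied at $p^*$, gives

$$f(\tilde p)\ge f(p^*)-\frac1{\tau-1}\sum_{i\in B}w^*_i(\rho_i/K)^{\tau-1}.$$

Combining the last two inequalities proves the lemma. □

It remains to count the obstructed iterations. This count produces the exponent $\theta$.

**Lemma 4.4** *A main run that starts with $g\le2\Delta$ and $\Sigma\le M$ ends with $g\le\Delta/2$ and $\Sigma\le25M$.*

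Proof:
Write $\lambda=\lambda^*$, and let $\rho^0_i$ be the value of $\rho_i$ at the start of the run. Since $\lambda<1/2000$, we have $(1-\lambda)^{-\lceil3/\lambda\rceil}<25$. So $\rho_i\le25\rho^0_i$ throughout the run, which proves the bound on $\Sigma$.

Whenever $i\in B$, the price of commodity $i$ rises by a factor greater than $1+\alpha$. On the $(j+1)$-st such occasion, therefore,

$$K<\rho_i\le25\rho^0_i(1+\alpha)^{-j}.$$

As $K\ge50$, this can happen only for $i$ in $J=\{i\mid\rho^0_i\ge2\}$. By Lemma 4.1 i), $\sum_{i\in J}w^*_i\le16\Delta/\sigma$.

Call an iteration *obstructed* if $\sum_{i\in B}w^*_i(\rho_i/K)^{\tau-1}>(\tau-1)\Delta/4$. The function $t^{1/\tau}$ is subadditive and $\tau-1\ge\delta$. In an obstructed iteration we thus have

$$\sum_{i\in B}(w^*_i)^{1/\tau}(\rho_i/K)^\delta>(\delta\Delta/4)^{1/\tau}. \tag{4.6}$$

Add the left side of (4.6) over all iterations of the run. Use $\sum_{j\ge0}(1+\alpha)^{-j\delta}\le2/(\alpha\delta)$, and then Hölder's inequality with $1/\tau+\delta=1$. The total is at most

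$$\frac2{\alpha\delta}\sum_{i\in J}(w^*_i)^{1/\tau}\Big(\frac{25\rho^0_i}K\Big)^\delta\le\frac2{\alpha\delta}\Big(\frac{16\Delta}\sigma\Big)^{1/\tau}\Big(\frac{25M}K\Big)^\delta .$$

Since $(25M/K)^\delta\le M^\theta$, the number of obstructed iterations is at most

$$\frac2{\alpha\delta}\Big(\frac{64}{\sigma\delta}\Big)^{1/\tau}M^\theta\le\frac{128M^\theta}{\alpha\sigma\delta^2}\le\frac1\lambda .$$

So at least $2/\lambda$ iterations are not obstructed. By Lemma 4.3, each of them satisfies $g(p')-\Delta/4\le(1-\lambda)(g(p)-\Delta/4)$, and no iteration raises $g$. The final value of $g$ is at most $\Delta/4+\frac74e^{-2}\Delta<\Delta/2$. □

Proof of Theorem 3.1:
Initially $\Sigma\le R$. Since $g\le\log\Sigma$, Lemma 4.2 shows that Step 1 preserves this inequality. Step 2 therefore starts with $\Sigma\le25M$ and $g\le\Delta$. By Lemmas 4.2 and 4.4, each pass through Step 2 preserves both inequalities. As $f$ is nondecreasing, the returned vector satisfies $g(q)\le\eta\nu^3/(2n)$.

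Apply Lemma 4.1 ii) at $q$, with $r_i=\eta\nu$ for one commodity $i$ and all other components zero. Because $w_i\ge\nu/n$,

$$w_i\eta\nu(1-\nu/2)\le g(q)+\pi_i\eta\nu\le w_i\eta\nu^2/2+\pi_i\eta\nu .$$

Hence $\pi_i\ge(1-\nu)w_i$ for every $i$, so that $\xi^*\ge(1-\nu)\xi(q)\ge(1-\nu)^2x(q)$. By (4.1), every $p\in S_A$ satisfies $p^\top x(q)\le(1-\nu)^{-2}\le1+\varepsilon$. Property 2.2 shows that $q$ is an $\varepsilon$-equilibrium price vector.

Step 1 makes $O(\log R_0)$ runs of $O(\tau)$ iterations. Step 2 makes $O(\log(\tau n/(\sigma\varepsilon)))$ passes of $O(1/\lambda^*)$ iterations. Substituting $M=2^{11}\tau n/\sigma$ gives the stated bound. □

## 5 A lower bound on the number of iterations

A *local algorithm* knows $\sigma$, $\tau$, $\omega$ and $A$, and works in rounds. In each round it chooses at most $Q$ positive price vectors, which need not lie in $P$. It receives the values of $c$ and of all its derivatives at these points, and hence those of demand. It may randomize and may do any computation between rounds. After $T$ rounds it returns a price vector. The methods of [8], [12] and [13] are of this kind, with any rule for damping or perturbing their iterates that keeps prices positive.

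**Theorem 5.1** *For all $0<\sigma<1<\tau$ there is a $\kappa>0$ with the following property. Let $\omega=\mathbf 1/n$, let there be no activities, and let $T,Q\ge1$ satisfy*

$$T\log(nQ)\le\kappa\,n^\theta .$$

*Then for every local algorithm with $T$ rounds of $Q$ evaluations there is an infinitely differentiable $c\in\mathcal C(\sigma,\tau)$ on which it returns a $1$-equilibrium price vector with probability at most $1/n$.*

By taking $\kappa$ small we may assume that $n$ is large in terms of $\sigma$ and $\tau$. Put

$$\beta=\frac{\tau-1}\gamma,\qquad k=\big\lfloor\min\{1,\beta/2\}\,n^\theta\big\rfloor,\qquad H(a,b)=(a^{-\beta}+b^{-\beta})^{-1/\beta}.$$

Then $k\le\sqrt n$ and $\theta(1+\beta+\gamma\beta)=\gamma\beta$. For $p>0$ let $u_i=p_i^\gamma$ and $\bar u=\frac1n\sum_iu_i$. On $S_A$ the average price is one, so $\bar u\le1$ there.

Let $I=(i_1,\dots,i_k)$ be a list of commodities, with repetitions allowed. For $0\le m\le k$ define

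$$E^m_m=\bar u,\qquad E^m_{j-1}=\bar u+H(u_{i_j},E^m_j)\quad(j=m,\dots,1),\qquad F^m=\frac1\gamma\log E^m_0 .$$

Each $\exp F^m$ is a nested *CES* index in which the sums have elasticity $\sigma$ and the functions $H$ have elasticity $\tau$. It therefore belongs to $\mathcal C(\sigma,\tau)$. The next lemma shows that a listed commodity with a low price weakens the influence of all commodities after it.

**Lemma 5.1** *Let $\zeta=(1+4^{-\beta})^{-1}$.*

*i) If $u_{i_j}\le4\bar u$ for $t$ of the positions $j<m$, then $0\le F^m-F^{m-1}\le\zeta^t/\gamma$.*

*ii) If $u_{i_j}\le2\bar u$, then $E^k_0\le(j+2)\bar u$.*

*iii) There is a $\hat p\in S_A$ with $\hat p\ge\mathbf 1/2$ at which $E^k_0\ge k/4$ and $u_{i_j}\ge4\bar u$ for all $j$.*

Proof:
We have $0<H(a,b)\le\min\{a,b\}$ and
$$\frac{\partial H}{\partial b}=\big(1+(b/a)^\beta\big)^{-1-1/\beta}.$$
This derivative lies between $0$ and $1$. It is at most $\zeta$ if $a\le4\bar u$ and $b\ge\bar u$. All $E^m_j$ are at least $\bar u$.

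i) The difference $E^m_{m-1}-E^{m-1}_{m-1}$ lies between $0$ and $\bar u$. Following it through the recursion gives $0\le E^m_0-E^{m-1}_0\le\zeta^t\bar u$. Since $E^{m-1}_0\ge\bar u$, the bound on $F^m-F^{m-1}$ follows.

ii) We have $E^k_{j-1}\le3\bar u$, and each of the remaining $j-1$ steps adds at most $\bar u$.

iii) Let $\hat p_i=\frac12+\frac n{2k}\,|\{j\mid i_j=i\}|$. Then $\hat p\in S_A$ and $1/2\le\bar u\le1$. With $a=(n/k)^\gamma$ we have $u_{i_j}\ge a/2$, which is at least $4$ for large $n$.

The recursion is monotone and homogeneous. Hence $E^k_0\ge e_k/2$, where $e_0=1$ and $e_{t+1}=1+H(a,e_t)$. For $t<k$ we have $e_t\le k$, and so

$$H(a,e_t)\ge e_t-\frac{e_t^{1+\beta}}{\beta a^\beta}\ge e_t-\frac1\beta\Big(\frac k{n^\theta}\Big)^{1+\beta+\gamma\beta}\ge e_t-\frac12 .$$

Thus $e_k\ge k/2$. □

A very small influence can still be read from exact derivatives, so we cut it off. Fix an infinitely differentiable nonincreasing function $\Gamma$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

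$$L=\Big\lceil\frac{12\log n}{\log(1/\zeta)}\Big\rceil,\qquad Z_m=\sum_{j<m}\Gamma\Big(\log_2\frac{u_{i_j}}{2\bar u}\Big),\qquad G_m=\Gamma(Z_m-L),$$

and define the index $c_I$ by

$$\log c_I(p)=\frac12\Big(F^0+\sum_{m=1}^kG_m\,(F^m-F^{m-1})\Big)+\frac1{2n}\sum_i\log p_i . \tag{5.1}$$

The appendix shows that $c_I\in\mathcal C(\sigma,\tau)$ for every list $I$ when $n$ is large.

Call position $j$ *cheap* at $p$ if $u_{i_j}<2\bar u$. Suppose that at least $L+1$ of the first $m$ positions are cheap at $p$. Then $G_{m'}=0$ near $p$ for all $m'>m$. Near $p$, the sum in (5.1) may therefore be stopped at $m$, and $c_I$ depends only on $i_1,\dots,i_m$.

Proof of Theorem 5.1:
Draw $i_1,\dots,i_k$ independently and uniformly. By averaging, it suffices to show that every deterministic algorithm succeeds with probability at most $1/n$. We may assume that it always returns a positive vector $q\in S_A$, and we treat $q$ as an evaluation point of round $T+1$.

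Divide the positions into consecutive blocks of length $\Lambda=\lceil4(L+1)+8\log(n^2Q)\rceil$. For $\kappa$ small enough,

$$(T+1)\Lambda+2\le k/64 . \tag{5.2}$$

Consider a simulated run in which round $t$ is answered from (5.1) with the sum stopped at $m=t\Lambda$. On answers that fit no admissible index, let the algorithm continue by any fixed rule. In this run the points of round $t$ depend only on the first $t-1$ blocks.

At any price vector, at least half of the commodities satisfy $u_i<2\bar u$. By Hoeffding's inequality, a given point of round $t$ has fewer than $L+1$ cheap positions in block $t$ with probability at most $e^{-\Lambda/8}\le1/(n^2Q)$. There are at most $(T+1)Q\le nQ$ points. With probability at least $1-1/n$, therefore, this happens for none of them. In that event all simulated answers are correct, and the simulated run is the true run.

In the same event, $q$ has a cheap position $j\le(T+1)\Lambda$. The expression in parentheses in (5.1) is at most $F^k$, and $\sum_i\log q_i\le0$. Lemma 5.1 ii) and (5.2) give

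$$\log c_I(q)\le\frac1{2\gamma}\log\frac k{64}.$$

At the point $\hat p$ of Lemma 5.1 iii) all $G_m$ equal one, so

$$\log c_I(\hat p)\ge\frac1{2\gamma}\log\frac k4-\frac12\log2 .$$

Consequently

$$c_I(\hat p)>2c_I(q). \tag{5.3}$$

By Property 2.2, $q$ is not a $1$-equilibrium price vector. □

## 6 Consumers with arbitrary endowments

We now drop Assumption 2.2. There are $N$ consumers, with indices $c_h\in\mathcal C(\sigma,\tau)$ and endowments $\omega^h\ge0$ that add up to $\omega$. Income shares may now depend on prices. Consumer $h$ has the concave utility function $U_h(x)=\inf_{p>0}p^\top x/c_h(p)$. We assume that the demand of each consumer at unit income can be evaluated separately.

**Definition 6.1** *A weak $\varepsilon$-equilibrium consists of a positive $q\in S_A$, activity levels $y\ge0$ and bundles $x^h\ge0$ such that*

*i) $\sum_hx^h\le(1+\varepsilon)\omega+Ay$;*

*ii) $\sum_h\max\{0,\ q^\top\omega^h-c_h(q)U_h(x^h)\}\le\varepsilon$.*

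The quantity $c_h(q)U_h(x^h)$ is the least cost of a bundle as good as $x^h$. So ii) says that the consumers together fall short of their best affordable bundles by at most a fraction $\varepsilon$ of total income. The two conditions imply that total overspending is at most $2\varepsilon$. For $\varepsilon=0$ they define a competitive equilibrium.

We search over income shares, in the manner of Negishi [14]. A grid search for a fixed number of agents is also used by Garg, Tao and Végh [10].

**Theorem 6.1** *Under Assumption 2.1, a weak $\varepsilon$-equilibrium can be obtained from at most $(\lceil N/\varepsilon\rceil+1)^{N-1}$ independent runs of the algorithm of Section 3. For fixed $\sigma$, $\tau$, $N$ and $0<\varepsilon\le1/3$, finding one therefore takes $O(n^\theta\log n)$ evaluations of demand. In the worst case it requires $\Omega(n^\theta/\log n)$ evaluations, even with derivatives and with success probability only $1/2$.*

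Proof:
Take the standard triangulation of the simplex $\{b\in\Re^N_+\mid\sum_hb_h=1\}$ with grid size $1/\lceil N/\varepsilon\rceil$. It has at most the stated number of vertices. Within one of its simplices each coordinate varies by at most $\varepsilon/N$.

For every vertex $b$, run the algorithm with $c=\prod_hc_h^{b_h}$. Let $q(b)$ and $y(b)$ be the result, and put $x^h(b)=b_h\nabla\log c_h(q(b))$. These data satisfy i), and $U_h(x^h(b))\ge b_h/c_h(q(b))$.

Extend $q$, $y$ and $x^h$ linearly on each simplex. This preserves i). The map $b\mapsto(q(b)^\top\omega^h)_h$ sends the unit simplex continuously into itself, so it has a fixed point $\bar b$. The map is piecewise linear and known, so finding $\bar b$ requires no further evaluations.

Write $\bar b=\sum_jt_jb^j$ as a convex combination of the vertices of one simplex. Concavity of $c_h$ and $U_h$ and the Cauchy-Schwarz inequality give

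$$c_h(q(\bar b))\,U_h(x^h(\bar b))\ge\Big(\sum_jt_jc_h(q(b^j))\Big)\Big(\sum_j\frac{t_jb^j_h}{c_h(q(b^j))}\Big)\ge\min_jb^j_h\ge\bar b_h-\frac\varepsilon N .$$

Since $\bar b_h=q(\bar b)^\top\omega^h$, condition ii) holds.

For the lower bound, take the economy of Section 5 and give every consumer the index $c_I$, with utility function $U$. A weak $\varepsilon$-equilibrium satisfies

$$c_I(q)\sum_hU(x^h)\ge1-\varepsilon,\qquad c_I(\hat p)\sum_hU(x^h)\le\hat p^\top\sum_hx^h\le1+\varepsilon .$$

For $\varepsilon\le1/3$ this contradicts (5.3), so the proof of Theorem 5.1 applies. □

## 7 Conclusions

For homothetic demand with elasticities in a fixed interval $[\sigma,\tau]$ around one, the worst-case number of linearizations is $n^\theta$ up to logarithmic factors. At fixed accuracy our two bounds differ by a factor of order $\log^2n$. The lower bound needs no production, while the upper bound holds for every technology satisfying Assumption 2.1. The activities thus affect the work within an iteration, but not the exponent.

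The algorithm differs from that of Kremers and Talman [12] in three main ways. It solves each linear problem on a contracted polytope, which keeps all prices positive. It lets consumer prices lag behind producer prices, so that no single price rise limits the whole step. Finally, it replaces the Jacobian by a diagonal matrix and inserts centering runs. By Theorem 5.1, the Jacobian and higher derivatives cannot improve the exponent, although they can speed up the final approach to a regular equilibrium.

The results have limits. We have not shown that the unmodified iteration of [12] converges, and the upper bounds do not cover non-homothetic preferences. We count evaluations and subproblems rather than pivot steps, and our constants are far too large for practical use. The lower bound uses deeply nested preferences and concerns algorithms that learn demand by evaluating it. It does not apply to an algorithm that is given a formula for the preferences.

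## Appendix

**Lemma A.1** *If $n$ is large enough in terms of $\sigma$ and $\tau$, then $c_I\in\mathcal C(\sigma,\tau)$ for every list $I$.*

Proof:
Regard all functions as functions of $s=\log p$. Put $D_m=F^m-F^{m-1}$ and $F_I=\log c_I$. The functions $D_m$ and $G_m$ are infinitely differentiable and do not change when a multiple of $\mathbf 1$ is added to $s$. So $c_I$ is infinitely differentiable and homogeneous of degree one.

Fix $s$ and a direction $v$ with $\|v\|_\infty\le1$. Primes denote derivatives in the direction $v$, and $C$ denotes constants that depend only on $\sigma$, $\tau$ and $\Gamma$.

By (2.2), $|D_m''|\le2\tau$ everywhere. Since $D_m\ge0$ everywhere, we have $0\le D_m+tD_m'+\tau t^2$ for all real $t$. Hence

$$(D_m')^2\le4\tau D_m .$$

The first two derivatives of $\log(u_i/\bar u)$ are at most $2$ in absolute value. Therefore $|G_m'|\le Ck$ and $|G_m''|\le Ck^2$. Both vanish unless $Z_m\ge L$. In that case at least $L$ positions $j<m$ have $u_{i_j}\le4\bar u$. Lemma 5.1 i) then gives $D_m\le n^{-12}/\gamma$, and so $|D_m'|\le Cn^{-6}$.

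Let $\hat F=F^0+\sum_mG_m(s)D_m$, with the weights frozen at the point $s$. Since $1\ge G_1\ge\dots\ge G_k\ge0$, this is a convex combination of $F^0,\dots,F^k$. By Property 2.1 iii) it satisfies (2.2), with shares $\hat w\ge0$ at $s$. Differentiating (5.1) and using $k\le\sqrt n$, we find that at $s$

$$\Big|F_I'-\frac12\hat F'-\frac1{2n}\sum_iv_i\Big|\le Cn^{-5},\qquad\Big|F_I''-\frac12\hat F''\Big|\le Cn^{-5}.$$

The first inequality holds for all $v$ with $\|v\|_\infty\le1$. So the shares $w$ of $c_I$ are within $Cn^{-5}$ of $\frac12\hat w+\frac1{2n}\mathbf 1$ in the $1$-norm. For large $n$ they are positive, and $c_I$ is increasing.

It remains to check (2.2). Its three members are quadratic in $v$ and do not change when a multiple of $\mathbf 1$ is added to $v$. We may therefore assume that $\sum_iv_i=0$ and $\|v\|_\infty=1$. Then the variance of $v$ under uniform weights is at least $1/n$. Since the variance is concave in the weights,

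$$V_w(v)\ge\frac12V_{\hat w}(v)+\frac1{2n}-Cn^{-5}.$$

Together with $-(\tau-1)V_{\hat w}(v)\le\hat F''\le\gamma V_{\hat w}(v)$ this gives

$$-(\tau-1)V_w(v)+\frac{\tau-1}{2n}-Cn^{-5}\ \le\ F_I''\ \le\ \gamma V_w(v)-\frac\gamma{2n}+Cn^{-5}.$$

For large $n$ this implies (2.2). □
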